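# Efficient Decoding of Sparse Convolutions at the Additive Sampling Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—The circular convolution of an $S$-sparse and an $F$-sparse vector in $\mathbb{R}^N$ can have $SF$ nonzero entries, yet $\mathcal{O}((S+F)\log N)$ linear measurements determine it. We show that this gain can be realized without an exponential search over supports. For all nonnegative inputs, and for all inputs with properly separated supports, $(S+F)\,\mathrm{poly}(\epsilon^{-1}\log N)$ non-adaptive measurements allow reconstruction with relative $\ell^1$-error $\epsilon$ in quasi-polynomial time. The reconstruction is stable under arbitrary additive channel noise, and an explicit error bound holds for every other sparse pair. For random supports with $SF\le N^{1-\gamma}$ and arbitrary amplitudes, we obtain exact recovery in polynomial time from $\mathcal{O}((S+F)\log N)$ measurements.

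## I. INTRODUCTION

Let $\Sigma_S$ be the set of vectors in $\mathbb{R}^N$ with at most $S$ nonzero entries. If a signal $\mathbf{x}\in\Sigma_S$ passes through an unknown multipath channel $\mathbf{y}\in\Sigma_F$, the receiver sees

$$\mathbf{r}=\mathbf{z}+\mathbf{n},\qquad \mathbf{z}=\mathbf{x}\circledast\mathbf{y}, \tag{1}$$

where $\circledast$ is circular convolution and $\mathbf{n}$ is noise. A compressive receiver stores only $\Phi\mathbf{r}\in\mathbb{R}^M$ and has to reconstruct $\mathbf{z}$. Standard sparse recovery does this efficiently with $M=\mathcal{O}(SF\log N)$. But $\mathbf{z}$ is described by only $S+F$ positions and amplitudes. The question is whether a receiver can operate at this *additive* rate.

Hegde and Baraniuk [2] proposed this goal. Walk and Jung [1] proved a restricted isometry property at the additive rate under a restricted norm multiplicativity condition, which they verified for positive cones and for properly separated supports. The sketching bounds of Zhang and Kileel [3] for polynomial images now give such an embedding without that condition. These results show that the measurements retain the information, but decoding from them means searching through exponentially many supports. The algorithm analyzed in [2] also enumerates supports, and it assumes non-overlapping copies of a contiguous pulse.

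Efficient methods are known for related models. For sparse rank-one matrices, the natural convex programs do not attain the additive rate [4]. Lee, Li, Junge and Bresler [5] attain it up to logarithms for inputs that are sparse in Gaussian dictionaries, spectrally flat, and have a dominant coefficient. Nested measurements [6], [7] need no dominant coefficient, but they act on the matrix $\mathbf{x}\mathbf{y}^T$, whose antidiagonals have already been summed in (1). To our knowledge, no subexponential decoder near the additive rate was known for either class of [1].

We construct a quasi-polynomial decoder covering both classes in the worst case. We also construct exact polynomial-time decoders for random supports and for generic amplitudes. The matrix $\Phi$ is designed as follows. An almost additive hash splits both inputs into blocks, and we measure the output on only a few hash classes. Each class superposes the convolutions of matched pairs of blocks. The decoder guesses a small piece of one input and carries this information from block to block.

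Several tools are borrowed. Almost additive hashing is standard for computing sparse convolutions [8]. Replacing a vector by a short random sample goes back to work on games [9], [10] and almost-periodicity [11]. We also use exponential weights [12] in the manner of [13], bucket sketches [14], Cauchy sketches [15], and majority-logic decoding [16]. The main new ingredient is Lemma 1, which carries a sample through all blocks with only a logarithmic accumulation of error.

Section II states and proves the recovery theorems. Section III evaluates the worst-case bound for several channel models, and Section IV lists what remains open.

## II. MAIN RESULT

We compare the $\ell^1$-error with a scale $R\ge\|\mathbf{x}\|_1\|\mathbf{y}\|_1$. Our decoder tolerates collisions between the products $x_ay_b$. The only obstruction is a large product that is cancelled almost completely.

*Definition 1 (Hidden mass):* Let $\epsilon\in(0,1/2]$ and $R>0$. A pair $(a,b)$ is *hidden* if

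$$|r_{a+b}|+\frac{R}{SF}<\epsilon\,|x_ay_b|. \tag{2}$$

The *hidden mass* $\kappa=\kappa(\epsilon,R)$ is the sum of $|x_ay_b|$ over all hidden pairs.

*Remark 1:* The hidden mass is nonincreasing in $R$. Without noise it vanishes whenever $\|\mathbf{z}\|_1=\|\mathbf{x}\|_1\|\mathbf{y}\|_1$. This $\ell^1$ form of norm multiplicativity holds on both classes of [1].

### A. Notation

Throughout, $N\ge2$ and, by commutativity, $1\le F\le S\le N$. Put $L=\lfloor\log_2F\rfloor$. Vectors are indexed by $\{0,\dots,N-1\}$ and extended periodically. Running times count operations on real numbers, and $\mathrm{poly}$ denotes a fixed polynomial.

For $\theta\in[0,1)$, $k\ge0$ and $a\in\mathbb{Z}$, let $h_k(a)=\lfloor2^k\theta a\rfloor\bmod 2^k$. Then

$$h_k(a+b)\in h_k(a)+h_k(b)+\{0,1\}. \tag{3}$$

If $\theta$ is uniform and $a\ne a'$, then $\theta(a-a')$ is uniform modulo one. Hence

$$\Pr[h_k(a)=h_k(a')]\le2^{1-k}. \tag{4}$$

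To represent signs, let $\Omega=\{0,\dots,N-1\}\times\{\pm1\}$. For $\mu:\Omega\to\mathbb{R}$ put $\bar\mu_a=\mu(a,1)-\mu(a,-1)$. The *$k$-block* with index $u\in\mathbb{Z}_{2^k}$ is $\Omega_{k,u}=\{(a,\sigma):h_k(a)=u\}$.

Let $\mathcal{K}_k$ be the set of nonnegative $\mu$ that give mass at most $2^{-k}$ to each $k$-block. For $k\le i$, each $k$-block is a union of $2^{i-k}$ $i$-blocks, so $\mathcal{K}_i\subset\mathcal{K}_k$. Define

$$\|f\|_{(k)}=2^{-k}\sum_u\max_{\omega\in\Omega_{k,u}}|f(\omega)|,$$

where empty blocks contribute zero. Then

$$|\langle f,\mu\rangle|\le\|f\|_{(k)}\qquad(\mu\in\mathcal{K}_k). \tag{5}$$

A *kernel* is a symmetric matrix $G\in[-1,1]^{\Omega\times\Omega}$. We write $G(\mu,\nu)=\langle G\nu,\mu\rangle$.

### B. Main Theorem

*Theorem 1:* There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/2]$ and $P=(\epsilon^{-1}\log_2N)^C$. There are a random matrix $\Phi$ with at most $(S+F)P$ rows and a decoder running in time $2^P$ such that, for every $\mathbf{x}\in\Sigma_S$, $\mathbf{y}\in\Sigma_F$, $\mathbf{n}\in\mathbb{R}^N$ and positive $R\ge\|\mathbf{x}\|_1\|\mathbf{y}\|_1$, the estimate $\hat{\mathbf{z}}$ computed from $\Phi\mathbf{r}$ satisfies

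$$\|\hat{\mathbf{z}}-\mathbf{z}\|_1\le C\big(\epsilon R+\|\mathbf{n}\|_1+\kappa(\epsilon,R)\big) \tag{6}$$

with probability at least $1-1/N$.

*Remark 2:* The decoder knows only $N,S,F,\epsilon$, the measurements, and the random choices defining $\Phi$. The probability is over these choices, for each fixed input. The exponent in $P$ is large and has not been optimized.

*Remark 3:* Up to the factor $P$, the rate is optimal. Already for $\mathbf{y}=\mathbf{e}_0$, small relative error on an $S$-dimensional coordinate subspace requires $\Omega(S)$ measurements.

The following lemma approximates $G\nu$ for an unknown $\nu$, although each block is compared with only a few others.

*Lemma 1 (Transport):* Fix $\theta$, $q=2^k\le N$ and $\eta\in(0,1/2]$. There are a random set $W\subset\mathbb{Z}_q$, whose law depends only on $N,k,\eta$, and an algorithm with these properties.

1. $|W|\le\mathrm{poly}(\eta^{-1}\log N)$.
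2. The algorithm reads a kernel $G$ only at pairs $((a,\sigma),(b,\sigma'))$ with $h_k(a)+h_k(b)\in W$.
3. In time $\exp(\mathrm{poly}(\eta^{-1}\log N))$ it returns a list $\mathcal{L}$ of functions $\Omega\to[-1,1]$.
4. For every fixed $G$ and $\nu\in\mathcal{K}_k$,
$$\mathbb{E}\min_{f\in\mathcal{L}}\|f-G\nu\|_{(k)}\le\eta .$$

*Proof:* Set

$$\xi=\frac{\eta}{4k+3},\qquad s=\Big\lceil\frac{2}{\xi^2}\ln\frac{4N^2}{\xi}\Big\rceil,\qquad K=\Big\lceil\frac1\xi\ln\frac{N(2N+1)^{2s}}{\xi}\Big\rceil .$$

Draw $e_1,\dots,e_s,e'_0,\dots,e'_K$ independently and uniformly from $\mathbb{Z}_q$. Let $W$ consist of all $e_i+e'_l$ and all $e_i+e'_l-2^j$ with $0\le j<k$.

Arrange $\{0,\dots,q-1\}$ as a tree with root $0$, in which the parent of $p\neq0$ is obtained by deleting its leading binary one. The depth is at most $k$. Introduce a dummy point $\bot$ with $G(\cdot,\bot)=0$. A *label* at $p$ is a tuple $\boldsymbol\omega=(\omega_1,\dots,\omega_s)$ with $\omega_i\in\Omega_{k,e_i+p}\cup\{\bot\}$. It defines a function on all of $\Omega$,

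$$f_{\boldsymbol\omega}=\frac1s\sum_{i=1}^sG(\cdot,\omega_i).$$

Labels at $p$ and at its parent are *compatible* if their functions differ by at most $2\xi$ everywhere on the blocks $e'_l-p$, $1\le l\le K$. This test reads only permitted entries of $G$.

Working upwards from the leaves, mark a label as viable if every child has a compatible viable label. For each viable root label, work downwards to choose one compatible labelling of the tree, without using $e_0'$. Let $f_p$ be the function at $p$. Add to $\mathcal{L}$ the function that equals $f_p$ on block $e'_0-p$, for every $p$. This again reads only permitted entries. Also add the zero function. There are at most $(2N+1)^s$ labels per node, so properties 1–3 hold.

For property 4 we exclude two events.

First, at each node $p$ draw a label as follows. Independently for each $i$, let $\omega_i$ equal $\omega\in\Omega_{k,e_i+p}$ with probability $q\nu(\omega)$, and equal $\bot$ otherwise. This is possible because $\nu\in\mathcal{K}_k$. Including the randomness of the $e_i$, the entries at a given node are independent and satisfy $\Pr[\omega_i=\omega]=\nu(\omega)$. By Hoeffding's inequality, all $q$ resulting functions are uniformly within $\xi$ of $G\nu$, except with probability $4Nq\,e^{-s\xi^2/2}\le\xi$. These labels are then compatible. Thus some viable root label is within $\xi$ of $G\nu$.

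Second, fix $p$ and two tuples whose functions differ by more than $2\xi$ somewhere in each of more than $\xi q$ blocks. They pass the test at $p$ with probability at most $e^{-\xi K}$. By a union bound, no such pair passes, except with probability $\xi$. Then all compatible labels have functions at $\|\cdot\|_{(k)}$-distance at most $2\xi+2\xi=4\xi$.

Outside these two events, the labelling chosen from that root label satisfies $\|f_p-G\nu\|_{(k)}\le(4k+1)\xi$ for all $p$. The labelling and both events are independent of $e'_0$. The associated $f\in\mathcal{L}$ therefore satisfies

$$\mathbb{E}_{e'_0}\|f-G\nu\|_{(k)}=\frac1q\sum_p\|f_p-G\nu\|_{(k)}\le(4k+1)\xi .$$

On the exceptional events the zero function has error at most $1$. The expectation is at most $(4k+3)\xi=\eta$. ∎

*Proof of Theorem 1:* Until Step 6 assume $R=1$ and $\|\mathbf{r}\|_1\le1$. After moving a scalar between the factors, we may assume $\|\mathbf{x}\|_1,\|\mathbf{y}\|_1\le1$. We first construct a list containing a good estimate. Put

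$$\tau=\frac1{SF},\qquad \eta=\frac{\epsilon^3}{(L+1)^2},\qquad \delta_k=\frac{\epsilon^42^{-k}}{S},$$

$$m=\Big\lceil\frac{4S}{\eta\epsilon^4}\Big\rceil,\qquad T=\Big\lceil\frac{2\ln(2N+1)}{\eta^2}\Big\rceil .$$

The indices $i,j,k$ range over $\{0,\dots,L\}$. Whenever a pair $(i,j)$ occurs, $k$ means $\min\{i,j\}$.

*Step 1: Measurements.* Draw $\theta$ uniformly. For each round $t=1,\dots,T$, independently draw a uniformly random map $\pi_t:\{0,\dots,2N-1\}\to\{1,\dots,m\}$ and, for each $k$, a set $W_{t,k}$ from Lemma 1. For every $w\in W_{t,k}+\{0,1\}$ and $1\le l\le m$, measure

$$\sum_{\substack{0\le c<2N\\ h_k(c)=w,\ \pi_t(c)=l}}r_c . \tag{7}$$

This takes $S\,\mathrm{poly}(\epsilon^{-1}\log N)$ rows.

In round $t$, let $\tilde r^k_c$ be the sum (7) with $w=h_k(c)$ and $l=\pi_t(c)$. We define it for every $0\le c<2N$, whether or not it is measured. In particular, $\tilde r^k$ does not depend on $W_{t,k}$.

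*Step 2: List decoder.* The decoder explores a search tree of depth $T$. A state consists of score functions $\phi_i,\phi'_j$ on $\Omega$, initially zero. For $\omega\in\Omega_{i,u}$ put

$$\mu_i(\omega)=2^{-i}\,\frac{e^{\eta\phi_i(\omega)}}{1+\sum_{\omega'\in\Omega_{i,u}}e^{\eta\phi_i(\omega')}}, \tag{8}$$

and define $\nu_j$ from $\phi'_j$ in the same way. Then $\mu_i\in\mathcal{K}_i$ and $\nu_j\in\mathcal{K}_j$. Compute

$$\mathbf{v}=\epsilon^{-2}\sum_{i,j}\bar\mu_i\circledast\bar\nu_j$$

and record the candidate $\boldsymbol\zeta$ with entries $\zeta_c=\operatorname{sgn}(v_c)(|v_c|-2\epsilon\tau)_+$.

Next let $\lambda_c=\epsilon(|v_c|+\tau)$ and $\psi_c(\alpha)=\alpha/(|\alpha|+\lambda_c)$. Define the kernels

$$G_k((a,\sigma),(b,\sigma'))=\psi_c\big(\sigma\sigma'(\tilde r^k_c-v_c)-\delta_k\big),\qquad c=a+b .$$

By (3), the measurements determine every entry of $G_k$ read by Lemma 1. Let $\mathcal{L}_k$ be the resulting list. Branch over all choices of $f_{ij},f'_{ij}\in\mathcal{L}_k$ for all pairs $(i,j)$, and enter the next round with

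$$\phi_i\leftarrow\phi_i+\frac1{L+1}\sum_jf_{ij},\qquad \phi'_j\leftarrow\phi'_j+\frac1{L+1}\sum_if'_{ij}. \tag{9}$$

The running time and the number of candidates are at most $\exp(\mathrm{poly}(\epsilon^{-1}\log N))$.

*Step 3: Balancing the inputs.* The *level* of a nonzero entry $x_a$ is the largest $i\le L$ with $|x_a|\le2^{-i}$. Its *load* is the sum of $|x_{a'}|$ over the entries of level $i$ with $h_i(a')=h_i(a)$. By (4), the expected load is at most $3\cdot2^{-i}$.

Delete $x_a$ if its load exceeds $2^{-i}/\epsilon$ or if $|x_a|<\epsilon/S$. By Markov's inequality, the expected deleted mass is at most $3\epsilon+\epsilon$. Apply the same rule to $\mathbf{y}$, also with threshold $\epsilon/S$. The surviving vectors satisfy

$$\mathbb{E}\|\mathbf{x}'\circledast\mathbf{y}'-\mathbf{z}\|_1\le8\epsilon . \tag{10}$$

Let $X_i$ put mass $\epsilon|x_a|$ on $(a,\operatorname{sgn}x_a)$ for each surviving entry of level $i$, and define $Y_j$ likewise. Then $X_i\in\mathcal{K}_i$, $Y_j\in\mathcal{K}_j$, and

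$$\mathbf{x}'=\epsilon^{-1}\sum_i\bar X_i,\qquad \mathbf{y}'=\epsilon^{-1}\sum_j\bar Y_j .$$

If surviving entries $x_a,y_b$ have levels $i,j$ and $(a,b)$ is not hidden, then

$$|r_{a+b}|+\tau\ge\epsilon^22^{-k-1}/S . \tag{11}$$

For $k=L$ this follows from $F<2^{L+1}$. For $k<L$, one factor exceeds $2^{-k-1}$ in modulus and the other is at least $\epsilon/S$, so it follows from the failure of (2).

We analyze the branch that always chooses $f_{ij}$ closest to $G_kY_j$ and $f'_{ij}$ closest to $G_k\mu_i$ in $\|\cdot\|_{(k)}$. Its state at the start of a round depends only on $\theta$ and the random choices of earlier rounds.

*Step 4: One round.* On this branch put

$$g_c=\psi_c(r_c-v_c),\qquad \mathcal{E}_t=\sum_{c=0}^{N-1}g_c(r_c-v_c),$$

and let $G$ be the kernel with entries $\sigma\sigma'g_{a+b}$. We have $G(\mu,\nu)=\langle\mathbf{g},\bar\mu\circledast\bar\nu\rangle$ and $|g_c|\le1$. Hence (10) gives

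$$\mathbb{E}\mathcal{E}_t\le\|\mathbf{n}\|_1+8\epsilon+\epsilon^{-2}\sum_{i,j}\mathbb{E}\big[G(X_i,Y_j)-G(\mu_i,\nu_j)\big]. \tag{12}$$

We now replace $G$ by $G_k$. Condition on $\theta$ and the earlier rounds. Call $c$ *inaccurate* (for $k$) if $|\tilde r^k_c-r_c|>\delta_k$. Let $\rho_w$ be the sum of $|r_c|$ over $0\le c<2N$ with $h_k(c)=w$, so that $\sum_w\rho_w\le2$. An index with $h_k(c)=w$ satisfies $\mathbb{E}|\tilde r^k_c-r_c|\le\rho_w/m$, so it is inaccurate with probability at most $\rho_w/(m\delta_k)$.

For $\mu,\nu\in\mathcal{K}_k$, the pairs with $h_k(a+b)=w$ have $\mu\otimes\nu$-mass at most $2^{1-k}$, by (3). Thus the expected mass of the pairs with inaccurate sum is at most

$$\sum_w\frac{2^{1-k}\rho_w}{m\delta_k}\le\frac{4S}{m\epsilon^4}\le\eta . \tag{13}$$

This applies to both $(X_i,Y_j)$ and $(\mu_i,\nu_j)$.

The function $\psi_c$ is odd and increasing, and

$$\psi_c(\alpha)-\psi_c(\alpha')=\frac{\alpha-\alpha'+\psi_c(\alpha')(|\alpha'|-|\alpha|)}{|\alpha|+\lambda_c}.$$

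At an accurate $c$, apply this with $\alpha=\sigma\sigma'(r_c-v_c)$. The argument $\alpha'$ defining $G_k$ lies in $[\alpha-2\delta_k,\alpha]$, and $|\alpha|+\lambda_c\ge\epsilon(|r_c|+\tau)$. So the corresponding entries obey

$$0\le G-G_k\le\frac{4\delta_k}{\epsilon(|r_c|+\tau)}. \tag{14}$$

By (11), the right side is at most $8\epsilon$ for surviving pairs that are not hidden. In all cases $|G-G_k|\le2$.

The measure $\epsilon^{-2}\sum_{i,j}X_i\otimes Y_j$ has total mass at most $1$ and gives mass at most $\kappa$ to hidden pairs. Since $\epsilon^{-2}(L+1)^2\eta=\epsilon$, (13) and (14) yield

$$\epsilon^{-2}\sum_{i,j}\mathbb{E}\,(G-G_k)(X_i,Y_j)\le10\epsilon+2\kappa,$$

$$\epsilon^{-2}\sum_{i,j}\mathbb{E}\,(G_k-G)(\mu_i,\nu_j)\le2\epsilon .$$

By symmetry of $G_k$,

$$G_k(X_i,Y_j)-G_k(\mu_i,\nu_j)=\langle G_kY_j,X_i-\mu_i\rangle+\langle G_k\mu_i,Y_j-\nu_j\rangle .$$

Condition also on $\pi_t$. Now $G_k$, $Y_j$ and $\mu_i$ are fixed, while the random choices in Lemma 1 are fresh. By that lemma and (5), replacing $G_kY_j$ and $G_k\mu_i$ by $f_{ij}$ and $f'_{ij}$ costs at most $4\eta$ per pair in expectation. Inserting these estimates in (12) gives

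$$\mathbb{E}\mathcal{E}_t\le\|\mathbf{n}\|_1+2\kappa+24\epsilon+\epsilon^{-2}\sum_{i,j}\mathbb{E}\big[\langle f_{ij},X_i-\mu_i\rangle+\langle f'_{ij},Y_j-\nu_j\rangle\big]. \tag{15}$$

*Step 5: Summing over rounds.* We use the regret bound for exponential weights [12, Theorem 2.2, rescaled]. For any sequence of $T$ gain vectors in $[-1,1]^d$, the total gain of any fixed probability vector exceeds that of exponential weights with rate $\eta$ by at most $(\ln d)/\eta+\eta T/2$. For $d\le2N+1$ this is at most $\eta T$.

Equations (8) and (9) run this algorithm in each $i$-block, with one extra coordinate of gain zero. That coordinate also completes the restriction of $2^iX_i$ to a probability vector. Averaging over the $2^i$ blocks gives

$$\sum_t\sum_j\langle f_{ij},X_i-\mu_i\rangle\le(L+1)\eta T,$$

and the same bound holds for $Y_j$. Therefore (15) implies

$$\mathbb{E}\min_t\mathcal{E}_t\le\|\mathbf{n}\|_1+2\kappa+26\epsilon . \tag{16}$$

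It remains to relate $\mathcal{E}_t$ to the error of the candidate. Put $\Delta_c=|z_c-v_c|$. Since $\alpha\psi_c(\alpha)\ge(|\alpha|-\lambda_c)_+$ and

$$|r_c-v_c|-\lambda_c\ge\tfrac12(\Delta_c-2\epsilon\tau)-|n_c|-\epsilon|z_c|,$$

we get $\sum_c(\Delta_c-2\epsilon\tau)_+\le2(\mathcal{E}_t+\|\mathbf{n}\|_1+\epsilon)$.

If $z_c=0$, then $|\zeta_c-z_c|=(\Delta_c-2\epsilon\tau)_+$. At each of the at most $SF$ other indices, the left side exceeds the right by at most $4\epsilon\tau$. Thus $\|\boldsymbol\zeta-\mathbf{z}\|_1\le2\mathcal{E}_t+2\|\mathbf{n}\|_1+6\epsilon$. By (16) and Markov's inequality, with probability at least $1/2$ the list contains a candidate with

$$\|\boldsymbol\zeta-\mathbf{z}\|_1\le8\|\mathbf{n}\|_1+8\kappa+116\epsilon . \tag{17}$$

Taking $\lceil\log_2(3N)\rceil$ independent copies of the construction reduces the failure probability to $1/(3N)$.

*Step 6: Scale and selection.* We now drop the normalization. A row of independent standard Cauchy variables maps $\mathbf{u}$ to $\|\mathbf{u}\|_1$ times a standard Cauchy variable. The modulus of such a variable is below $1/2$, or above $2$, with probability less than $0.3$ each. By Hoeffding's inequality, the median modulus over an odd number $J$ of rows estimates $\|\mathbf{u}\|_1$ within a factor $2$, except with probability $2e^{-0.08J}$.

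Use $\mathcal{O}(\log N)$ such rows to obtain an estimate $\hat\rho$ of $\|\mathbf{r}\|_1$, with failure probability $1/(3N)$. For each power of two $R'\in[\hat\rho/2,\,4\hat\rho/\epsilon]$, run the list decoder on the measurements divided by $R'$, and multiply its candidates by $R'$. Add the candidate $\mathbf{0}$.

If $\|\mathbf{r}\|_1\le\epsilon R$, then $\mathbf{0}$ has error at most $\epsilon R+\|\mathbf{n}\|_1$. Otherwise, the least power of two $R'\ge\max\{R,\|\mathbf{r}\|_1\}$ is among those tried. It satisfies $R'\le2(R+\|\mathbf{n}\|_1)$ and $\kappa(\epsilon,R')\le\kappa(\epsilon,R)$, and (17) applies at this scale. In either case some candidate $\boldsymbol\zeta$ has error $\mathcal{O}(\epsilon R+\|\mathbf{n}\|_1+\kappa)$.

Finally, use $\mathrm{poly}(\epsilon^{-1}\log N)$ fresh Cauchy rows. By linearity and a union bound, they estimate the distances from $\mathbf{r}$ to all candidates within a factor $2$, except with probability $1/(3N)$. Output the candidate $\hat{\mathbf{z}}$ with the smallest estimate. Then $\|\mathbf{r}-\hat{\mathbf{z}}\|_1\le4\|\mathbf{r}-\boldsymbol\zeta\|_1$, so

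$$\|\hat{\mathbf{z}}-\mathbf{z}\|_1\le4\|\boldsymbol\zeta-\mathbf{z}\|_1+5\|\mathbf{n}\|_1 .$$

This proves (6). ∎

### C. Exact Recovery in Polynomial Time

If the supports or the amplitudes are typical, a guess of constant size can be carried through the blocks without error. Let $A,B\subset\mathbb{Z}_N$ be the supports of $\mathbf{x},\mathbf{y}$, with $|A|=S$ and $|B|=F$. As in [1], they are *properly separated* if $|A+B|=SF$.

Call the amplitudes *generic* if, for indices in the supports, $x_{a_1}x_{a_2}y_b=x_{a_3}x_{a_4}y_{b'}$ forces $\{a_1,a_2\}=\{a_3,a_4\}$, and likewise with $\mathbf{x}$ and $\mathbf{y}$ exchanged. This excludes only a set of measure zero.

*Theorem 2:* Let $\mathbf{n}=\mathbf{0}$.

(i) Let $\gamma\in(0,1)$, $SF\le N^{1-\gamma}$ and $N\ge N_0(\gamma)$. There are a matrix with $\mathcal{O}((S+F)\log N)$ rows and a decoder running in time $N^{\mathcal{O}(1/\gamma)}$ with the following property. If $A$ and $B$ are independent and uniformly random, then with probability at least $1-1/N$ the decoder returns $\mathbf{z}$ for all amplitudes on these supports.

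(ii) There are a random matrix with $\mathcal{O}((S+F)\log^3N)$ rows and a polynomial-time decoder with the following property. For any properly separated $A,B$, with probability at least $1-1/N$ the decoder returns $\mathbf{z}$ for all generic amplitudes on these supports.

*Proof:* We use two standard facts. First, Prony's method recovers an $s$-sparse vector in polynomial time from its first $2s$ Fourier coefficients [17, Theorem 2.15]. So if the restriction of $\mathbf{z}$ to a prescribed set $D$ is $s$-sparse, $\mathcal{O}(s)$ real rows recover that restriction.

Second, a Gaussian matrix $\Gamma$ with $M'=2(S+F)+1$ rows is almost surely injective on $\Sigma_S\circledast\Sigma_F$. Indeed, fix four supports and let $\mathbf{d}$ be the difference of the two convolutions. The pairs (amplitudes, $\Gamma$) with $\mathbf{d}\ne\mathbf{0}$ and $\Gamma\mathbf{d}=\mathbf{0}$ form a semialgebraic set of dimension at most $2(S+F)+M'(N-1)<M'N$. Its projection to $\Gamma$ is therefore null.

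We append $\Gamma$ to the matrix. It then suffices to list polynomially many pairs in $\Sigma_S\times\Sigma_F$, one of which has convolution $\mathbf{z}$. Runs that break down or exceed the sparsity bounds are discarded.

*Part (i).* Put $d=32\ln N$. If $F\le4d$, apply Prony's method to all of $\mathbf{z}$. Otherwise let

$$\ell=\lceil dN/F\rceil,\qquad d_A=S\ell/N,\qquad d_B=F\ell/N,$$

so that $d\le d_B\le d+1$ and $d_A\ge d_B$. An *arc* is a set of $\ell$ consecutive residues. By Chernoff bounds for sampling without replacement, except with probability $4N^{-3}$, every arc contains between $d_A/2$ and $2d_A$ points of $A$, and between $d_B/2$ and $2d_B$ points of $B$.

Then $\mathbf{z}$ has at most $6d_BS$ nonzero entries in $D=\{-\ell,\dots,2\ell-1\}$. We recover them from $\mathcal{O}(S\log N)$ rows.

For $t\in\mathbb{Z}_N$, call $a\in A$ *$t$-bad* if $a+t\in(A\setminus\{a\})+B$. If $a$ is not $t$-bad, then

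$$y_t=z_{a+t}/x_a, \tag{18}$$

also when $t\notin B$. Bad points of $B$ are defined symmetrically.

Fix $t$, an arc $I$, and a set $B$ obeying the arc bounds. List $A$ in random order as $a_1,\dots,a_S$. Suppose that $I$ contains $2s$ bad points. Each such $a_i$ has a witness $w(i)\ne i$ with $a_i\in a_{w(i)}+B-t$. The cycles of $w$ are disjoint and have length at least two. Deleting one index from each cycle leaves at least $s$ indices. So there is a set $J$ of $s$ indices that can be ordered with every witness either outside $J$ or earlier in $J$.

For fixed $J$ and witnesses, expose the points outside $J$ first, and then those in $J$ in this order. Each $a_i$ with $i\in J$ must fall in $I\cap(a_{w(i)}+B-t)$. This has conditional probability at most $2d_B/(N-S)\le4d_B/N$. Hence

$$\Pr[I\text{ contains at least }2s\text{ bad points}]\le\binom Ss\Big(\frac{4Sd_B}{N}\Big)^s\le\Big(\frac{4eN^{-\gamma}d_A}{s}\Big)^s .$$

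Take $s=\lfloor d_A/8\rfloor$. In the symmetric bound for $B$, take $s=s_0:=\lceil8/\gamma\rceil$. For large $N$ both bounds are at most $N^{-4}$, and $d_B\ge12s_0$.

By a union bound, with probability at least $1-1/N$ the arc bounds hold and, for every $t$, each arc contains fewer than $d_A/4$ bad points of $A$ and fewer than $2s_0$ bad points of $B$. A majority vote in (18) over the points of $A$ in any arc is then correct. So is the symmetric vote over any $4s_0$ points of $B$ in one arc.

Let $I_j=\{j\ell,\dots,(j+1)\ell-1\}$. Choose $a_0\in A\cap I_0$, and $4s_0$ points $b\in B\cap(-I_0)$ that are not $a_0$-bad. The decoder tries all $N^{4s_0+1}$ possibilities. Normalize $x_{a_0}=1$, so that $y_b=z_{a_0+b}$ for the chosen points. Majority votes now give, in turn, $\mathbf{x}$ on $I_0$, $\mathbf{y}$ on $-I_0$, $\mathbf{x}$ on $I_1$, $\mathbf{y}$ on $-I_1$, and so on around the circle. All entries of $\mathbf{z}$ used lie in $I_j-I_j$ or $I_{j+1}-I_j$, and hence in $D$.

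*Part (ii).* If $F<120$, apply Prony's method to $\mathbf{z}$. Otherwise let $q=2^L$ and $h=h_L$, with $\theta$ uniform. Let $A_u,B_u$ be the parts of the supports with hash value $u$. By (4), $\mathbb{E}\sum_u|A_u|^2\le3S^2/q$, and similarly for $B$. With probability at least $0.8$,

$$\sum_u|A_u|^2\le30S^2/q,\qquad \sum_u|B_u|^2\le30F^2/q .$$

By Cauchy–Schwarz, each support then meets at least $q/30$ blocks. For the same reason, each value of $h(a)+h(b)$ is taken by at most $30SF/q\le60S$ pairs in $A\times B$.

Let $E$ consist of $\mathcal{O}(\log N)$ independent uniform elements of $\mathbb{Z}_q$. Split the occupied blocks of each support into two groups of size at least $q/90$. By a union bound, with probability at least $0.9$ every translate of $E$ meets all four groups. The blocks in any such translate then contain two points of $A$ and two points of $B$.

Put

$$D=\{c\bmod N:\ 0\le c<2N,\ h(c)\in E+E+\{0,1,2\}\}.$$

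If $a+b\in D$ modulo $N$, the relevant $c$ is $a+b+jN$ with $|j|\le1$. By (3), $h(a)+h(b)$ then lies in a fixed set of size $\mathcal{O}(|E|^2)$. So $\mathcal{O}(S\log^2N)$ rows recover $\mathbf{z}$ on $D$.

For distinct $a,a'\in A$ and any $t$, we claim that $y_t$ is the common value of $z_{a+t}/x_a$ and $z_{a'+t}/x_{a'}$ if these agree, and is zero otherwise. For $t\in B$ this follows from separation. Conversely, suppose that the ratios agree and are nonzero. Write $a+t=a_1+b_1$ and $a'+t=a_2+b_2$ with $a_i\in A$ and $b_i\in B$. Then $x_{a_1}x_{a'}y_{b_1}=x_{a_2}x_ay_{b_2}$. Genericity forces $a_1=a$, so $t=b_1\in B$. This proves the claim.

The decoder guesses two points of $A$ in the blocks $E$, and one point $b_0\in B$ in these blocks. Normalizing $y_{b_0}=1$ gives the amplitudes of the two points. By the claim and (3), two known points of $A$ in the blocks $E+p$ determine $\mathbf{y}$ on the blocks $E-p$. Two points of $B$ found there determine $\mathbf{x}$ on the blocks $E+p+1$. Running through $p=0,\dots,q-1$ recovers both vectors.

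One trial succeeds with probability at least $0.7$, and $\mathcal{O}(\log N)$ independent trials give the assertion. ∎

## III. APPLICATIONS

We bound the hidden mass in three settings. The same matrix and decoder from Theorem 1 serve in all of them.

*a) Positive Cones and Tensor Products:* Let $\mathbf{Z}=|\mathbf{x}|\circledast|\mathbf{y}|$, with moduli taken entrywise. If some pair with sum $c$ is hidden, then $|r_c|<Z_c/2$. The hidden mass at $c$ is therefore at most $Z_c\le2(Z_c-|z_c|)+2|n_c|$. Summing gives

$$\kappa\le2\big(\|\mathbf{x}\|_1\|\mathbf{y}\|_1-\|\mathbf{z}\|_1\big)+2\|\mathbf{n}\|_1 .$$

The bracket vanishes for nonnegative inputs with arbitrary supports, and for arbitrary inputs with properly separated supports. In both cases we may take $R=\|\mathbf{z}\|_1$ (for $\mathbf{z}\neq\mathbf{0}$). After dividing $\epsilon$ by a constant, we obtain

$$\|\hat{\mathbf{z}}-\mathbf{z}\|_1\le\epsilon\|\mathbf{z}\|_1+\mathcal{O}(\|\mathbf{n}\|_1). \tag{19}$$

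The dynamic range is unrestricted, as is the number of collisions in the nonnegative case.

*b) Arbitrary Sparse Circular Convolutions:* For any nonzero sparse $\mathbf{x},\mathbf{y}$, take $R=\sqrt{SF}\,\|\mathbf{x}\|_2\|\mathbf{y}\|_2$, which is admissible by Cauchy–Schwarz. Every hidden pair has $|x_ay_b|>R/(\epsilon SF)$, so

$$\kappa\le\frac{\epsilon SF}{R}\sum_{a,b}x_a^2y_b^2=\epsilon R .$$

After dividing $\epsilon$ by a constant, every such pair satisfies

$$\|\hat{\mathbf{z}}-\mathbf{z}\|_1\le\epsilon\sqrt{SF}\,\|\mathbf{x}\|_2\|\mathbf{y}\|_2+\mathcal{O}(\|\mathbf{n}\|_1). \tag{20}$$

For inputs with exactly $S$ and $F$ nonzero entries of comparable size, the first term is $\mathcal{O}(\epsilon\|\mathbf{x}\|_1\|\mathbf{y}\|_1)$, whatever cancellations occur.

*c) Gaussian Multipath Channels:* Let $\mathbf{n}=\mathbf{0}$, let $\mathbf{x}\in\Sigma_S$ be arbitrary, and let the taps $y_b$ be independent centered Gaussians with arbitrary delays and variances $\sigma_b^2$. Fix $a$ with $x_a\ne0$ and condition on all taps except $y_b$. Then $z_{a+b}=x_a(y_b-u)$ for a fixed $u$. If $(a,b)$ is hidden, $y_b$ lies between $u/(1+\epsilon)$ and $u/(1-\epsilon)$.

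The standard normal density $\varphi$ satisfies $t^2\varphi(t)\le0.3$, so

$$\mathbb{E}\big[|y_b|\,\mathbf{1}_{(a,b)\text{ hidden}}\big]\le0.3\,\sigma_b\ln\frac{1+\epsilon}{1-\epsilon}\le\epsilon\,\mathbb{E}|y_b| .$$

Hence $\mathbb{E}\kappa\le\epsilon\|\mathbf{x}\|_1\mathbb{E}\|\mathbf{y}\|_1$. With $R=\|\mathbf{x}\|_1\|\mathbf{y}\|_1$, the last term of (6) is on average no larger than the first.

## IV. CONCLUSIONS

The additive compressibility of sparse convolutions can be exploited without enumerating supports. Quasi-polynomial time suffices for stable approximation on both classes of [1]. Polynomial time suffices for exact recovery when the supports are random and $SF\le N^{1-\gamma}$, or when they are properly separated and the amplitudes are generic.

These results use designed measurements and make no claim about decoding from a sub-Gaussian matrix. Theorem 1 holds for each input with high probability, and we do not know a version valid for all inputs simultaneously. Two further questions remain. Can the hidden mass be removed from (6)? And, for fixed $\epsilon$, can (19) be achieved in polynomial time from $(S+F)\,\mathrm{poly}(\log N)$ measurements?
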